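# In High Dimensions, Averaged Gradient Barriers Are Lipschitz Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map that pushes Gaussian noise onto a heavy-tailed or multimodal target must have a Jacobian that is large on average. This average can be far below the Lipschitz constant the target requires, and it may come entirely from rare seeds. We show that both gaps close in high dimensions. If the Jacobian of a generator has mean operator norm $w$, then all but boundedly many of its output blocks are close to $w$-Lipschitz maps. For product and stationary targets, the least $L^q$ norm of the Jacobian therefore converges to the optimal Lipschitz constant for every $q\ge1$, whereas it vanishes for $q<1$. With $n$ blocks, the Lipschitz barrier is met at nearly every seed unless $w$ is of order $\sqrt n$, and this threshold is sharp. We also prove that the Poincaré lower bound on the Jacobian holds at most seeds, with leading constant one, and we find the optimal growth exponent for power-law marginals. The latent dimension and the dependence between blocks are arbitrary.

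## 1. Introduction

Many deep generative models produce a sample $T(Z)$ from a Gaussian seed $Z$. Heavy tails and separated modes force $T$ to have a large Lipschitz constant [2, 3, 4]. Tam, Liu, Engelhardt and Bai [1] removed the Lipschitz assumption from this theory. They bound moments of the Jacobian $J_T(Z)$ from below, for any sufficiently regular transport.

These averaged barriers can be much lower than the Lipschitz barrier. For the mixture $\frac12N(-a,1)+\frac12N(a,1)$, the monotone transport has mean derivative at most $\sqrt{1+a^2}$ and Lipschitz constant at least $e^{a^2/2}$. For large $a$, its steep part is almost never visited.

Images and time series, however, contain many coordinates or patches, each of which may be multimodal or heavy-tailed. A generator that treats them independently will usually have one of them on a steep part. A general generator has more freedom: it can share latent variables and try to put all the steep parts on one rare event. We ask: *in high dimensions, can a generator still beat the Lipschitz barrier on average, or at least at a typical seed?*

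We show that it cannot do so on average, and that doing so at typical seeds makes the average diverge. The paper makes three contributions.

1. We turn the Poincaré bound of [1] into a bound that holds at most seeds. The tool is a dimension-free concentration inequality for linear statistics of the Jacobian, which assumes no second derivatives.
2. We prove that a bound on the mean operator norm makes almost every output block nearly Lipschitz, with the same constant. This identifies the high-dimensional limit of the averaged barrier for every stationary target.
3. We give explicit bounds for valleys and tails. For $n$ coordinates with tail index $\alpha>q$, the least $L^q$ norm of the Jacobian is $n^{\min(q,2)/(2\alpha)}$, up to a factor of order $\sqrt{\log n}$.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4–6 present the three contributions in order, and Section 7 discusses consequences. All proofs are in the Supplement.

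## 2. Related Work

The closest work is [1]. Its bounds on moments of $\|J_T\|_{\rm op}$ are dimension-free and concern one valley at a time. They do not show how barriers accumulate across coordinates, and they do not control quantiles of the Jacobian. The results of [2, 3, 4] assume a global Lipschitz bound. Preechakul et al. [5] study empirically how $\|J_T(z)\|_F$ varies between seeds.

Two results in analysis are related to ours. Ambrosio, Bruè and Trevisan [6] approximate Gaussian Sobolev maps by Lipschitz maps. There the Lipschitz constant must grow as the accuracy improves. We discard boundedly many output blocks and keep the constant equal to the mean operator norm. Gozlan, Roberto and Samson [7] show that dimension-free concentration of all powers $\mu^{\otimes n}$ implies a Poincaré inequality for $\mu$. Their theorem applies when these powers have generators of bounded mean operator norm. In that situation we obtain the stronger conclusion that $\mu$ is a limit of Lipschitz images of Gaussians, with no loss in the constant.

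Our weak-type estimate uses the obstacle method of Ouyang, Spector and Stockdale [8], which Chen, Chewi, Lu and Zhang [9] applied to second-order Gaussian Riesz transforms. Lemma S1.1 is a matrix-valued version of that decomposition. The idea of stopping a gradient martingale when it becomes large, and showing that it stays large, appears in Eldan and Gross [10]. The use of Harnack's inequality to obtain Lipschitz bounds follows [6].

## 3. Preliminaries

### 3.1 Setup and Definitions

We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, and $\langle M,U\rangle=\operatorname{Tr}(M^\top U)$. The seed $Z$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$.

A *generator* is a map $T:\mathbb R^d\to\mathbb R^m$ with components in $W^{1,1}(\gamma)$. We put
$$w_q(T)=\big(\mathbb E\|J_T(Z)\|^q\big)^{1/q},\qquad w=w_1(T),\qquad D_T=\mathbb E|T(Z)-\mathbb ET(Z)|.$$
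Thus $w_\infty(T)$ is the Lipschitz constant. Every locally Lipschitz map with $w<\infty$ is a generator. If $T=(T_1,\dots,T_n)$ with $T_i:\mathbb R^d\to\mathbb R^k$, we call the $T_i$ *blocks* of size $k$. No constant below depends on $d$ or $n$.

### 3.2 Averaged and Lipschitz Barriers

A trained model only approximates its target. For a law $\mu$ on $\mathbb R^k$, we therefore define
$$\mathcal B_q(\mu)=\inf\ \liminf_{j\to\infty}w_q(T^{(j)}).$$
The infimum is over sequences of generators, of any latent dimensions, whose output laws converge weakly to $\mu$. The *Lipschitz barrier* is $L(\mu)=\mathcal B_\infty(\mu)\in[0,\infty]$, and $\mathcal B_q\le L$.

For $k=1$, $L(\mu)$ is the Lipschitz constant of the monotone transport $F_\mu^{-1}\circ\Phi$. Indeed, by Gaussian isoperimetry the law of a $\lambda$-Lipschitz function has a $\lambda$-Lipschitz monotone transport, and this property passes to weak limits.

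## 4. Gradient Bounds at Typical Seeds

Everything rests on the following inequality.

**Theorem 4.1 (Concentration of the Jacobian).** *Let $T$ be a generator and let $U$ be a matrix with $\|U\|_F\le1$. For every $r>0$,*
$$\mathbb P\big(|\langle J_T(Z)-\mathbb EJ_T(Z),U\rangle|\ge r\big)\le\frac{6w}{r}.$$

This fails for general matrix fields. The field $\operatorname{sign}(z_1)I_d$ has operator norm one, but its pairing with $I_d/\sqrt d$ is $\pm\sqrt d$. The proof uses the symmetry of mixed derivatives.

The trace bound of [1, Theorem 4.2] says that $\mathbb E\|J_T\|_F^2\ge\operatorname{Tr}\operatorname{Cov}T(Z)$. Theorem 4.1 lets us remove the expectation from the left side.

**Theorem 4.2 (Poincaré bound at most seeds).** *For every generator $T$ and every $r>0$,*
$$\mathbb P\big(\|J_T(Z)\|_F\le D_T-r\big)\le\frac{36w}{r}.$$

If $w_2<\infty$, the Poincaré inequality for $|T-\mathbb ET|$ gives $\operatorname{Tr}\operatorname{Cov}T(Z)\le D_T^2+w_2^2$. Hence, with probability at least $1-p$,
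$$\|J_T(Z)\|_F\ \ge\ \sqrt{\operatorname{Tr}\operatorname{Cov}T(Z)}-37w_2/p .$$
For $m$ standardized coordinates the main term is $\sqrt m$, while the error involves only the operator norm. The identity map shows that the leading constant is optimal.

## 5. From Averaged Bounds to Lipschitz Bounds

### 5.1 Almost Every Block Is Nearly Lipschitz

Our main theorem assumes nothing about the target.

**Theorem 5.1 (Lipschitz approximation of blocks).** *For every $k\ge1$ and $\varepsilon\in(0,1)$ there is $c=c(k,\varepsilon)>0$ with the following property. Let $T$ be a generator with $n$ blocks of size $k$, let $\lambda>0$, and suppose that*
$$\mathbb P\Big(\frac1n\sum_{i=1}^n\big(\|J_{T_i}(Z)\|-\lambda\big)_+^2\le c^2\lambda^2\Big)>\frac{14w}{c\lambda\sqrt n}.\tag{5.1}$$
*Then there are $\lambda$-Lipschitz maps $S_i:\mathbb R^d\to\mathbb R^k$ with*
$$\frac1n\sum_{i=1}^n\mathbb E|T_i(Z)-S_i(Z)|\le\varepsilon\lambda .$$

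The event in (5.1) contains $\{\|J_T(Z)\|\le\lambda\}$. So a derivative bound on a small set of seeds, of arbitrary shape, yields globally Lipschitz approximations with the same constant. Taking $\lambda$ slightly larger than $w$ gives an unconditional statement.

**Corollary 5.2 (Boundedly many exceptions).** *For every generator with blocks of size $k$ and every $\varepsilon\in(0,1)$, all but at most $C(k,\varepsilon)$ blocks lie within $L^1(\gamma)$ distance $\varepsilon w$ of a $w$-Lipschitz map.*

The blocks may be the projections of the output onto any mutually orthogonal $k$-dimensional subspaces.

### 5.2 The High-Dimensional Limit of the Barrier

We can now answer the question of Section 1.

**Theorem 5.3 (Averaged barriers become Lipschitz barriers).** *Let $\mu$ be a law on $\mathbb R^k$ and let $1\le q\le\infty$.*

**(i) Typical seeds.** *For $0<\lambda<L(\mu)$ there are $C<\infty$ and a weak neighborhood $\mathcal U$ of $\mu$ such that every generator with $n$ blocks whose laws lie in $\mathcal U$ satisfies*
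$$\mathbb P\big(\|J_T(Z)\|\le\lambda\big)\le\frac{C\,\mathbb E\|J_T(Z)\|}{\sqrt n}.$$

**(ii) Product targets.** $\displaystyle\lim_{n\to\infty}\mathcal B_q(\mu^{\otimes n})=L(\mu)$.

**(iii) Stationary targets.** *Let $\mu_j$ be the law on $\{1,\dots,j\}^\ell$ of a stationary $\mathbb R^k$-valued random field on $\mathbb Z^\ell$. Then*
$$\lim_{j\to\infty}\mathcal B_q(\mu_j)=\sup_jL(\mu_j).$$

Part (i) allows any dependence between the blocks. Both its rate and the range of $q$ are optimal.

**Example 5.4 (Sharpness).** Let $\tau$ clip the real line to $[-1,1]$ and let $\mu$ be the law of $\tau(Z)$, so that $L(\mu)=1$. The generator $T=(\tau,\dots,\tau)$ has $w\le\sqrt n$, and $J_T(Z)=0$ with probability $\mathbb P(|Z|>1)$. Thus $\sqrt n$ in (i) cannot be replaced by a sequence of larger order.

If $0<q<1$, then $\mathcal B_q(\mu)=0$ for every $\mu$. To see this, approximate $\mu$ by a finitely supported law. Approximate that law in turn using a piecewise linear map on $\mathbb R$ that is locally constant outside finitely many intervals of length $\eta$. This map has $\mathbb E\|J_T\|^q=O(\eta^{1-q})$.

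## 6. Explicit Bounds for Multimodal and Heavy-Tailed Targets

Our proof of Theorem 5.1 gives only $c=\exp(-O(k^3/\varepsilon^4))$. For valleys like those in [1], a direct argument gives polynomial bounds.

**Theorem 6.1 (Many valleys).** *Let $T$ be a generator with $n$ blocks. Suppose there are closed sets $A_i$ and numbers $b,\delta,\Delta>0$ such that each $d_i=\operatorname{dist}(T_i(Z),A_i)$ satisfies*
$$\mathbb P(d_i=0)\ge b,\qquad \mathbb P(d_i\ge\Delta)\ge b,\qquad \mathbb P(0<d_i<\Delta)\le\delta .$$
*Then, for $1\le q\le2$ and $\lambda>0$,*
$$\mathbb P\big(\|J_T(Z)\|\le\lambda\big)\le\frac{96\,w_q}{\Delta\, b^{1/q}\sqrt n}+\frac{64\,\lambda\delta}{\Delta\, b}.\tag{6.1}$$
*In particular, $w_q\ge\frac{\Delta}{448}\min\{b^{1/q}\sqrt n,\ b/\delta\}$.*

For fixed $b$, the bound of [1, Theorem 5.1] on $w$ is of order $\Delta$, however deep the valley. With $n$ valleys it becomes $\Delta\min\{\sqrt n,1/\delta\}$. Applying (6.1) in the tails gives the next result.

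**Corollary 6.2 (Optimal exponent for power laws).** *Let $1\le q<\alpha$ and $\beta=\min(q,2)/(2\alpha)$. Consider generators with $n$ scalar blocks such that*
$$c_1x^{-\alpha}\le\mathbb P(|T_i(Z)|>x)\le c_2x^{-\alpha}\qquad(x\ge1),$$
*where $c_1,c_2>0$. Constants may depend on $q,\alpha,c_1,c_2$.*

**(i)** *Every such generator has $w_q\ge c\,n^\beta$.*

**(ii)** *For $c_1=2^{-\alpha}$ and $c_2=2$, there are such generators with $w_q\le Cn^\beta\sqrt{\log(en)}$.*

**(iii)** *If $w_q\le n^{\beta+o(1)}$, then $\|J_T(Z)\|=n^{\beta+o(1)}$ with probability tending to one.*

For $q\ge2$, independent coordinates attain the optimal exponent. For $q<2$, a smaller exponent is attained by letting one latent variable produce the largest values of all coordinates at once.

## 7. Practical Implications for Deep Generative Modeling

**Penalties and constraints.** On large stationary targets, a budget on $\mathbb E\|J_T\|^q$ and a hard Lipschitz constraint have the same limiting threshold for accurate generation. Any lower bound on $L(\mu)$ for one patch becomes, in the limit, a lower bound on the mean operator norm of the whole generator.

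**Seed selection.** One can try to improve samples by keeping seeds with small Jacobians [5]. By Theorem 4.2, a rule that keeps a fraction $p$ of the seeds cannot enforce a Frobenius bound smaller than $D_T-36w/p$. This is informative when $w$ is small compared with $D_T$.

**Reparametrization.** The inverse hyperbolic sine transform of [1, Section 7] turns Student-$t$ marginals into laws with exponential tails. These still have $L=\infty$, so the mean operator norm of the learned map must diverge with the number of coordinates. The gap compression in [1] instead gives a uniform derivative bound for two-component mixtures, and that bound persists for their products.

**Scope.** We treat Gaussian sources only. Theorem 5.1 approximates the blocks separately. We do not know whether the whole map is close to a single Lipschitz map with a dimension-free constant.

## References

[1] E. Tam, Q. Liu, B. Engelhardt and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

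[2] P. Jaini, I. Kobyzev, Y. Yu and M. Brubaker. Tails of Lipschitz triangular flows. *ICML*, 2020.

[3] A. Salmona, V. De Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

[4] U. Tanielian, T. Issenhuth, E. Dohmatob and J. Mary. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.

[5] K. Preechakul et al. The Jacobian energy deficit in generative modeling. arXiv:2612.27729, 2026.

[6] L. Ambrosio, E. Bruè and D. Trevisan. Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD$(K,\infty)$ spaces. *Adv. Math.* 339, 2018.

[7] N. Gozlan, C. Roberto and P.-M. Samson. From dimension free concentration to the Poincaré inequality. *Calc. Var. PDE* 52, 2015.

[8] Y. Ouyang, D. Spector and C. B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068, 2026.

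[9] F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851, 2026.

[10] R. Eldan and R. Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. *Invent. Math.* 230, 2022.

[11] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[12] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

---

# Supplement

## S1. Technical Preliminaries

### S1.1 Standard Facts

All function spaces are taken with respect to $\gamma$.

*Poincaré inequalities.* For $1\le q\le2$, Pisier's inequality [11] gives $\|f-\mathbb Ef\|_{L^q}\le2\|\nabla f\|_{L^q}$. The positive and negative parts of $f-\mathbb Ef$ have equal means, so
$$\mathbb E(f-\mathbb Ef)_+\le\mathbb E|\nabla f|,\qquad \mathbb P(f\le\mathbb Ef-r)\le\mathbb E|\nabla f|/r.\tag{S1}$$

*Sobolev maps.* If $\Lambda$ is $1$-Lipschitz, then $\|J_{\Lambda\circ T}\|\le\|J_T\|$ a.e. The gradient of a Sobolev function vanishes a.e. on each level set. Applying this twice, the first and second derivatives of $v\in W^{2,2}$ vanish a.e. on $\{v=0\}$.

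*Hermite calculus* [12]. The adjoint of $\partial_j$ is $\partial_j^*=z_j-\partial_j$. The operator $\mathcal N=\sum_j\partial_j^*\partial_j$ multiplies each Hermite polynomial by its degree and has domain $W^{2,2}$. Moreover,
$$\|\partial_j^*\psi\|_{L^2}^2=\|\psi\|_{L^2}^2+\|\partial_j\psi\|_{L^2}^2,\qquad \|\mathcal N\psi\|_{L^2}^2=\mathbb E|\nabla\psi|^2+\mathbb E\|\nabla^2\psi\|_F^2.\tag{S2}$$
Since $z_j=\partial_j^*+\partial_j$, rotation invariance gives
$$\mathbb E\big[\langle a,Z\rangle^2\psi^2\big]\le4|a|^2\,\mathbb E\big[\psi^2+|\nabla\psi|^2\big].\tag{S3}$$
Polynomials are dense in $L^2$, $W^{1,2}$ and $W^{2,2}$. The embedding $W^{1,2}\subset L^2$ is compact.

### S1.2 A Decomposition of Matrix Fields

**Lemma S1.1.** *Let $J$ be a matrix field in $L^2$, and let $W=\|J\|$, $w=\mathbb EW$ and $t>w$. Then $J=H+\mathcal Nv$ for matrix fields $H\in L^2$ and $v\in W^{2,2}$ such that*
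$$\mathbb E\|H\|^2\le tw,\qquad \gamma(v\ne0)\le w/t .$$

*Proof.* For $\epsilon\in(0,1)$, let $u_\epsilon$ minimize the convex coercive functional
$$\mathbb E\Big[\tfrac12|\nabla u|^2+\tfrac\epsilon2u^2+t\sqrt{u^2+\epsilon^2}-Wu\Big]$$
over $W^{1,2}$. Then
$$(\mathcal N+V_\epsilon)u_\epsilon=W,\qquad V_\epsilon=\epsilon+t(u_\epsilon^2+\epsilon^2)^{-1/2}.\tag{S4}$$
The potential $V_\epsilon$ is bounded and at least $\epsilon$, so $\mathcal N+V_\epsilon$ is invertible. Testing against the negative part of a solution shows that the inverse preserves positivity. In particular $u_\epsilon\ge0$.

Put $v_\epsilon=(\mathcal N+V_\epsilon)^{-1}J$, entrywise, and $H_\epsilon=V_\epsilon v_\epsilon$. Then $J=H_\epsilon+\mathcal Nv_\epsilon$. For unit vectors $a,a'$ we have $a^\top Ja'\le W$, hence $a^\top v_\epsilon a'\le u_\epsilon$. Thus $\|v_\epsilon\|\le u_\epsilon$ a.e.

Let $g_\epsilon=u_\epsilon(u_\epsilon^2+\epsilon^2)^{-1/2}\in[0,1]$. Integrating (S4) gives $\mathbb Eg_\epsilon\le w/t$. Since $\|H_\epsilon\|\le\epsilon u_\epsilon+tg_\epsilon$,
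$$(\mathbb E\|H_\epsilon\|^2)^{1/2}\le\epsilon\|u_\epsilon\|_{L^2}+\sqrt{tw}.\tag{S5}$$

We also have $\gamma(u_\epsilon>1)\le\sqrt{1+\epsilon^2}\,w/t$. So there is $p_0>0$ with $\gamma(u_\epsilon\le1)\ge p_0$ for all small $\epsilon$. The Poincaré inequality and (S4), tested against $u_\epsilon$, give
$$p_0(\mathbb Eu_\epsilon-1)_+^2\le\operatorname{Var}u_\epsilon\le\mathbb E|\nabla u_\epsilon|^2\le\|W\|_{L^2}\|u_\epsilon\|_{L^2}.$$
Hence $u_\epsilon$ is bounded in $W^{1,2}$. It follows that $H_\epsilon$ is bounded in $L^2$ and $v_\epsilon$ is bounded in $W^{2,2}$.

Along a sequence $\epsilon\to0$, we therefore have $u_\epsilon\to u$ and $v_\epsilon\to v$ in $L^2$ and a.e., while $H_\epsilon\to H$ and $\mathcal Nv_\epsilon\to\mathcal Nv$ weakly. The bound on $H$ follows from (S5) by lower semicontinuity. Finally, $\|v\|\le u$ and $g_\epsilon\to1$ on $\{u>0\}$. Fatou's lemma gives $\gamma(v\ne0)\le w/t$. ∎

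## S2. Proofs for Section 4

*Proof of Theorem 4.1.* For a polynomial matrix field $H$, define
$$\mathcal DH=\sum_{a,j,l}U_{al}\,\partial_j^*\partial_lH_{aj},\qquad \mathcal RH=\mathcal N^{-1}\mathcal DH .$$
Here $\mathcal DH$ has mean zero, and $\mathcal N$ is inverted on functions of mean zero.

Let $g$ be a polynomial of mean zero and let $\psi=\mathcal N^{-1}g$. Two integrations by parts give
$$\mathbb E[g\,\mathcal RH]=\mathbb E\big\langle H,\ (UZ)(\nabla\psi)^\top-U\nabla^2\psi\big\rangle .$$
The second matrix has nuclear norm at most $|UZ||\nabla\psi|+\|\nabla^2\psi\|_F$. Apply (S3) to each row of $U$ and each $\partial_j\psi$, and then use (S2). This gives
$$\mathbb E\big[|UZ|^2|\nabla\psi|^2\big]\le4\,\mathbb Eg^2,\qquad \mathbb E\|\nabla^2\psi\|_F^2\le\mathbb Eg^2 .$$
By the duality of the operator and nuclear norms and by Cauchy–Schwarz,
$$\mathbb E(\mathcal RH)^2\le9\,\mathbb E\|H\|^2.\tag{S6}$$
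Thus $\mathcal R$ extends to all matrix fields in $L^2$.

Let $f=\langle J_T,U\rangle$. We claim that
$$\mathcal RJ_T=f-\mathbb Ef\quad(T\in W^{1,2}),\qquad \mathcal R\mathcal Nv=\mathcal Dv\quad(v\in W^{2,2}).$$
For polynomial $T$, the equality $\partial_l\partial_jT_a=\partial_j\partial_lT_a$ gives $\mathcal DJ_T=\mathcal Nf$, which is the first identity. The operator $\partial_j^*\partial_l$ preserves Hermite degree and so commutes with $\mathcal N$, which gives the second for polynomial $v$. Both extend by density.

Now suppose $T\in W^{1,2}$. We may assume $r>3w$. Apply Lemma S1.1 to $J_T$ with $t=r/3$. Then $f-\mathbb Ef=\mathcal RH+\mathcal Dv$, and $\mathcal Dv=0$ a.e. on $\{v=0\}$. By (S6) and Chebyshev's inequality,
$$\mathbb P(|f-\mathbb Ef|\ge r)\le\frac wt+\frac{9tw}{r^2}=\frac{6w}r .$$
For a general generator, approximate $T$ in $W^{1,1}$ by smooth compactly supported maps. Apply the bound at a level $r'<r$, pass to the limit, and let $r'\uparrow r$. ∎

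### S2.1 Two Martingale Estimates

Realize the seed as $Z=B_1$, where $B$ is a standard Brownian motion with filtration $(\mathcal F_s)$. Define the continuous martingales
$$X_s=\mathbb E[T(Z)\mid\mathcal F_s],\qquad J_s=\mathbb E[J_T(Z)\mid\mathcal F_s],\qquad W_s=\mathbb E[\|J_T(Z)\|\mid\mathcal F_s].$$
For $0<s<1$, the law $N(y,(1-s)I)$ has bounded density with respect to $\gamma$, locally uniformly in $(s,y)$. The martingales are thus heat extensions evaluated at $B_s$, and Itô's formula gives $dX_s=J_s\,dB_s$. Also $\|J_s\|\le W_s$ and $\mathbb EW_s=w$. Distances between matrices are Frobenius distances.

**Lemma S2.1.** *For every nonempty closed convex set $\mathcal C$ of matrices and every $r>0$,*
$$\mathbb P\Big(J_1\in\mathcal C,\ \max_{s\le1}\operatorname{dist}(J_s,\mathcal C)\ge r\Big)\le\frac{6w}r .$$

*Proof.* Let $\theta$ be the first time at which the distance is at least $r$. On the event in question, $\theta<1$. Let $U$ be the unit matrix pointing to $J_\theta$ from its nearest point in $\mathcal C$. It is $\mathcal F_\theta$-measurable, and $\langle J_\theta-M,U\rangle\ge r$ for all $M\in\mathcal C$.

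Condition on $\mathcal F_\theta$ and put $\sigma=\sqrt{1-\theta}$. The generator $g\mapsto\sigma^{-1}T(B_\theta+\sigma g)$ has mean Jacobian $J_\theta$ and mean operator norm $W_\theta$. The strong Markov property and Theorem 4.1 give $\mathbb P(J_1\in\mathcal C\mid\mathcal F_\theta)\le6W_\theta/r$ on $\{\theta<1\}$. By optional stopping, $\mathbb E[W_\theta\mathbf 1_{\theta<1}]\le w$. ∎

**Lemma S2.2.** *For $0\le s_0<1$ and $r>0$,*
$$\mathbb P\Big(|X_1-X_{s_0}|\ge\Big(\int_{s_0}^1\|J_s\|_F^2\,ds\Big)^{1/2}+r\Big)\le\frac{5w}r .$$

*Proof.* Fix $\eta\in(0,r)$. For $s\ge s_0$, put
$$R_s=\sqrt{\eta^2+|X_s-X_{s_0}|^2},\qquad Q_s=\eta^2+\int_{s_0}^s\|J_u\|_F^2\,du .$$
Itô's formula gives $dR_s\le dN_s+dQ_s/(2R_s)$, where $N$ is a local martingale with $N_{s_0}=0$ and $d\langle N\rangle_s\le W_s^2\,ds$.

Let $s_*$ be the last time at which $R_s\le\sqrt{Q_s}$. After $s_*$ we have $dQ_s/(2R_s)\le d\sqrt{Q_s}$. Integrating pathwise from $s_*$ gives
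$$R_1\le\sqrt{Q_1}+2\max_s|N_s| .$$

Put $a=r-\eta$, and stop $N$ at the first time $s\ge s_0$ with $W_s\ge a$. Such a time exists with probability at most $w/a$. The stopped martingale has second moment at most $a\int_0^1\mathbb EW_s\,ds=aw$. Doob's inequality gives
$$\mathbb P\big(2\max_s|N_s|\ge a\big)\le\frac wa+\frac{4w}a .$$
Since $\sqrt{Q_1}\le\eta+(\int_{s_0}^1\|J_s\|_F^2\,ds)^{1/2}$, letting $\eta\to0$ proves the lemma. ∎

We combine these lemmas with (S1) for the function $|T-\mathbb ET|$. The three exceptional events have total probability at most $12w/r$. So if $\mathbb P(J_T(Z)\in\mathcal C)>12w/r$, then with positive probability
$$\max_s\operatorname{dist}(J_s,\mathcal C)<r\qquad\text{and}\qquad D_T<\Big(\int_0^1\|J_s\|_F^2\,ds\Big)^{1/2}+2r.\tag{S7}$$

*Proof of Theorem 4.2.* We show that $\mathbb P(\|J_T\|_F\le D_T-3r)\le12w/r$. We may assume $D_T\ge3r$. Let $\mathcal C$ be the centered Frobenius ball of radius $D_T-3r$. The first inequality in (S7) forces $\|J_s\|_F<D_T-2r$ for all $s$, which contradicts the second. ∎

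## S3. Proofs for Section 5

*Proof of Theorem 5.1.* After scaling and translating, assume $\lambda=1$ and $\mathbb ET=0$. Set
$$R=28k/\varepsilon,\qquad \sigma=\varepsilon/(12\sqrt k),\qquad \rho=\sqrt{1-\sigma^2},\qquad r=c\sqrt n,$$
where $c\in(0,1)$ is chosen at the end. For matrices $M$ with row blocks $M_i$, define the closed convex set
$$\mathcal C=\Big\{M:\ \sum_i(\|M_i\|-1)_+^2\le r^2\Big\}.$$
The hypothesis reads $\mathbb P(J_T\in\mathcal C)>14w/r$. In particular, $w\le r$. If $\operatorname{dist}(M,\mathcal C)\le r$, then $\sum_i(\|M_i\|-1)_+^2\le4r^2$, so
$$\frac1n\sum_i(\|M_i\|-1)_+\le2c,\qquad \|M\|_F\le3\sqrt{kn}.\tag{S8}$$

**Step 1: truncating the blocks.** Matrices in $\mathcal C$ have Frobenius norm at most $2\sqrt{kn}$. Theorem 4.2 at level $3r$ therefore gives $D_T\le2\sqrt{kn}+3r\le5\sqrt{kn}$.

The function $f(x)=\sum_i(|x_i|-R)_+$ is $\sqrt n$-Lipschitz and at most $|x|^2/(4R)$. Projecting $x$ onto the ball of radius $D_T$ shows that
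$$f(x)\le D_T^2/(4R)+\sqrt n\,(|x|-D_T)_+ .$$
Let $\bar T_i$ be the projection of $T_i$ onto the centered ball of radius $R$. By (S1), $\mathbb E(|T|-D_T)_+\le w\le r$. Hence
$$\frac1n\sum_i\mathbb E|T_i-\bar T_i|\le\frac{7k}R+c.\tag{S9}$$
Projection does not increase the operator norm of any block or of the whole Jacobian. Thus $w_1(\bar T)\le w$ and $\mathbb P(J_{\bar T}\in\mathcal C)>14w/r$. From now on, the martingales are those of $\bar T$, and $W=\|J_{\bar T}\|$.

**Step 2: two concentrated statistics.** Define $Ph(y)=\mathbb Eh(\rho y+\sigma G)$ with $G\sim\gamma$. At time $s_0=\rho^2$, write $B_{s_0}=\rho Y$ and $Z=\rho Y+\sigma G$, where $Y$ and $G$ are independent standard Gaussians. Then $X_{s_0}=P\bar T(Y)$ and $J_{s_0}=PJ_{\bar T}(Y)$.

The first statistic is the smoothing error
$$\phi(Y,G)=|\bar T(\rho Y+\sigma G)-P\bar T(Y)| .$$
Its gradient has norm at most $W(Z)+PW(Y)$, so $\mathbb E|\nabla\phi|\le2w$.

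The second statistic approximates the average of the excess slopes $e_i=(\|PJ_{\bar T_i}\|-1)_+$. Gaussian integration by parts gives
$$PJ_{\bar T_i}(y)\,v=\sigma^{-1}\mathbb E\big[\bar T_i(\rho y+\sigma G)\langle v,G\rangle\big],$$
so $e_i\le R/\sigma$. Let $\chi$ clip the real line to $[-K,K]$, where $K=c^{-1/2}$. Define
$$\theta_i(y)=\sigma^{-1}\sup_{|v|=1}\big|\mathbb E[\bar T_i(\rho y+\sigma G)\chi(\langle v,G\rangle)]\big|,\qquad \Psi=\frac1n\sum_i(\theta_i-1)_+ .$$
Since $|x-\chi(x)|\le x^2/(4K)$, we have everywhere
$$\Big|\Psi-\frac1n\sum_ie_i\Big|\le\frac{R}{4\sigma K}.\tag{S10}$$
Using $|\chi|\le K$, Cauchy–Schwarz in $i$, and absolute continuity along almost every line parallel to $u$,
$$\begin{aligned}|\Psi(y+u)-\Psi(y)|&\le\frac{K}{\sigma\sqrt n}\,\mathbb E\big|\bar T(\rho y+\rho u+\sigma G)-\bar T(\rho y+\sigma G)\big|\\&\le\frac{K|u|}{\sigma\sqrt n}\int_0^1PW(y+tu)\,dt .\end{aligned}$$
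As $PW$ is continuous, $\Psi$ is locally Lipschitz and $\mathbb E|\nabla\Psi|\le Kw/(\sigma\sqrt n)$.

**Step 3: one good path controls both means.** Consider the exceptional events of Lemmas S2.1 and S2.2, together with
$$\{\phi\le\mathbb E\phi-r\}\qquad\text{and}\qquad\{\Psi(Y)\le\mathbb E\Psi-Kc/\sigma\}.$$
By those lemmas and (S1), their probabilities sum to at most $(6+5+2+1)w/r$. So some path has $J_1\in\mathcal C$ and lies in none of the four events.

On that path, (S8) holds for every $J_s$. Hence $\phi<3\sigma\sqrt{kn}+r$ and $\frac1n\sum_ie_i(Y)\le2c$ there. Because the path avoids the last two events, these bounds and (S10) yield
$$\mathbb E\phi\le3\sigma\sqrt{kn}+2r,\qquad \frac1n\sum_i\mathbb Ee_i\le2c+\frac{R}{2\sigma K}+\frac{Kc}\sigma\le\frac{4R\sqrt c}{\sigma}.\tag{S11}$$
Put $F_i=P(P\bar T_i)$. The pair $(Y,Z)$ is exchangeable, so $F_i(Z)=\mathbb E[P\bar T_i(Y)\mid Z]$. Jensen's inequality and Cauchy–Schwarz give
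$$\frac1n\sum_i\mathbb E|\bar T_i-F_i|\le\frac{\mathbb E\phi}{\sqrt n}\le3\sigma\sqrt k+2c.\tag{S12}$$

**Step 4: Lipschitz extension.** The map $F_i$ is smooth and $|F_i|\le R$. Its Jacobian is $\rho^2P(PJ_{\bar T_i})$, so
$$\|J_{F_i}\|\le\rho^2(1+Pe_i).$$
For $|z'-z|\le2R$, a Gaussian change of mean and Cauchy–Schwarz give the Harnack bound
$$\big(Pe_i(z')\big)^2\le e^{4R^2/\sigma^2}P(e_i^2)(z)\le\frac R\sigma\,e^{4R^2/\sigma^2}Pe_i(z).$$
Let $\kappa=\sigma^5R^{-1}e^{-4R^2/\sigma^2}$ and $E_i=\{Pe_i\le\kappa\}$. Within distance $2R$ of $E_i$ we have $Pe_i\le\sigma^2$, and therefore $\|J_{F_i}\|\le1-\sigma^4$.

It follows that $F_i$ is $1$-Lipschitz on $E_i$. For two points at distance at most $2R$, integrate along the segment between them. For points farther apart, use $|F_i|\le R$.

Extend $F_i|_{E_i}$ by Kirszbraun's theorem and project onto the ball of radius $R$. Call the result $S_i$, with $S_i=0$ if $E_i$ is empty. Then $S_i$ is $1$-Lipschitz, and
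$$\mathbb E|F_i-S_i|\le2R\,\gamma(E_i^c)\le2R\,\mathbb Ee_i/\kappa .$$
Combining this with (S9), (S11) and (S12),
$$\frac1n\sum_i\mathbb E|T_i-S_i|\le\frac\varepsilon4+\frac\varepsilon4+3c+\frac{8R^2\sqrt c}{\sigma\kappa}.$$
Choose $c=c(k,\varepsilon)$ so that the last two terms sum to at most $\varepsilon/2$. ∎

*Proof of Corollary 5.2.* Assume $w>0$. Put $\varepsilon'=\varepsilon/(2+\sqrt k)$, $\lambda=(1+\varepsilon')w$ and $c=c(k,\varepsilon')$. By Markov's inequality, $\mathbb P(\|J_T\|\le\lambda)\ge\varepsilon'/(1+\varepsilon')$.

Let $I$ index the blocks at distance greater than $\varepsilon'\lambda$ from every $\lambda$-Lipschitz map. If $|I|>(14/(c\varepsilon'))^2$, the generator $(T_i)_{i\in I}$ satisfies (5.1), and Theorem 5.1 gives a contradiction.

Every other block is within $2\varepsilon'w$ of a $\lambda$-Lipschitz map $S$. The Poincaré inequality gives $\mathbb E|S-\mathbb ES|\le\sqrt k\lambda$. Shrinking $S$ about its mean by the factor $1/(1+\varepsilon')$ makes it $w$-Lipschitz and moves it by at most $\varepsilon'\sqrt k\,w$ in $L^1$. ∎

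*Proof of Theorem 5.3.* (i) The bounded-Lipschitz distance metrizes weak convergence. Since $\lambda<L(\mu)$, the law $\mu$ is at some distance $2\eta>0$ from the set of laws of $\lambda$-Lipschitz generators. Let $\mathcal U$ be the open ball of radius $\eta$ about $\mu$.

A block with law in $\mathcal U$ satisfies $\mathbb E|T_i-S|>\eta$ for every $\lambda$-Lipschitz $S$. Fix $\varepsilon<\min\{1,\eta/\lambda\}$. The conclusion of Theorem 5.1 fails, so (5.1) fails. This gives (i) with $C=14/(c\lambda)$.

(ii) Under the assumptions of (i), $w\ge\lambda(1-Cw/\sqrt n)$. Weak convergence of joint laws implies weak convergence of the blocks. Hence every law $\nu$ with $n$ blocks distributed as $\mu$ satisfies
$$\mathcal B_q(\nu)\ge\mathcal B_1(\nu)\ge\frac{\lambda}{1+C\lambda/\sqrt n}.\tag{S13}$$
Let $n\to\infty$ and then $\lambda\uparrow L(\mu)$. Conversely, applying one Lipschitz map to $n$ independent seeds preserves its Lipschitz constant. So $\mathcal B_q(\mu^{\otimes n})\le L(\mu)$.

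(iii) The upper bound is $\mathcal B_q\le L$. For the lower bound, fix $j_0$. The cube of side $j$ contains $\lfloor j/j_0\rfloor^\ell$ disjoint cubes of side $j_0$, each with law $\mu_{j_0}$. Deleting the remaining outputs cannot increase $\|J_T\|$. Thus (S13) gives $\liminf_j\mathcal B_q(\mu_j)\ge L(\mu_{j_0})$. ∎

## S4. Proofs for Section 6

*Proof of Theorem 6.1.* Scale so that $\Delta=1$. We may assume $w_q\le b^{1/q}\sqrt n/8$, since otherwise (6.1) is trivial. Let $h_i=\min\{d_i,1\}$ and $h=(h_1,\dots,h_n)$. Then $\|J_h\|\le\|J_T\|$, and $\nabla h_i=0$ a.e. outside $\{0<d_i<1\}$.

We first bound $D_h$ from below. Each $h_i$ takes the values $0$ and $1$ with probability at least $b$, so $\operatorname{Var}h_i\ge b/2$. The function $f=|h-\mathbb Eh|$ takes values in $[0,\sqrt n]$. By Pisier's inequality,
$$\operatorname{Var}f\le n^{1-q/2}\,\mathbb E|f-\mathbb Ef|^q\le n^{1-q/2}(2w_q)^q\le nb/4 .$$
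Thus $D_h^2=\mathbb Ef^2-\operatorname{Var}f\ge nb/4$. With $r=\sqrt{nb}/8$, this says $D_h\ge4r$.

Let $J_s$ be the Jacobian martingale of $h$, with rows $J_{s,i}$. Since $|h_i-\frac12|\le\frac12$, integration by parts gives
$$|J_{s,i}|\le a_s:=\frac1{2\sqrt{1-s}},\qquad \int_0^1a_s\,ds=1 .$$
Let $\mathcal C=\{M:\sum_i|M_i|\le r^2\}$. For $M\in\mathcal C$ we have $|J_{s,i}|\le\min\{|M_i|,a_s\}+|J_{s,i}-M_i|$. Therefore
$$\|J_s\|_F\le r\sqrt{a_s}+\operatorname{dist}(J_s,\mathcal C).$$
If (S7) held for $h$, Minkowski's inequality would give $D_h<4r$. Consequently,
$$\mathbb P\Big(\sum_i|\nabla h_i|\le\frac{nb}{64}\Big)\le\frac{12w}{r}\le\frac{96\,w_q}{b^{1/q}\sqrt n}.$$

If $\|J_T\|\le\lambda$ and the sum exceeds $nb/64$, then more than $nb/(64\lambda)$ indices have $0<d_i<1$. By Markov's inequality this has probability at most $64\lambda\delta/b$. This proves (6.1). For the last assertion, take $\lambda=2w_q$, for which the left side of (6.1) is at least $1/2$. ∎

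*Proof of Corollary 6.2.* Let $q'=\min(q,2)$, and choose $x_0\ge1$ with $c_2x_0^{-\alpha}\le1/2$. For $x\ge x_0$, apply Theorem 6.1 with exponent $q'$ and
$$A_i=[-x,x],\qquad \Delta=x,\qquad b=c_1(2x)^{-\alpha},\qquad \delta=c_2x^{-\alpha}.$$
This gives
$$\mathbb P(\|J_T\|\le\lambda)\le C\big(w_q\,x^{\alpha/q'-1}n^{-1/2}+\lambda/x\big).\tag{S14}$$

(i) Take $x=x_0n^\beta$ and $\lambda=2w_q$. Since $\beta\alpha/q'=1/2$, we get $1/2\le C'w_qn^{-\beta}$.

(ii) Let $\tau=(1-\Phi)^{-1/\alpha}$, so that $\mathbb P(\tau>y)=y^{-\alpha}$ for $y\ge1$. The Gaussian Mills ratio bound gives $\tau'\le C\tau\sqrt{\log(e\tau)}$. Put $x=n^\beta$ and $m_x=x\sqrt{\log(ex)}$. Since $q<\alpha$,
$$\tau'\le Cm_x\ \text{ on }\{\tau\le x\},\qquad \mathbb E\big[(\tau')^q\mathbf 1_{\tau>x}\big]\le Cm_x^q\,x^{-\alpha}.$$

If $q\ge2$, take $T_i=\tau(z_i)$. Then $\|J_T\|=\max_i\tau'(z_i)$, so $w_q^q\le Cm_x^q(1+nx^{-\alpha})=2Cm_x^q$.

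If $q<2$, take
$$T_i=\min\{\tau(z_i),x\}+(\tau(z_0)-x)_+ .$$
For $1\le y<x$, the probability $\mathbb P(T_i>y)$ lies between $y^{-\alpha}$ and $2y^{-\alpha}$. For $y\ge x$, it lies between $(2y)^{-\alpha}$ and $y^{-\alpha}$. Moreover,
$$\|J_T\|\le Cm_x+\sqrt n\,\tau'(z_0)\mathbf 1_{\tau(z_0)>x}.$$
Hence $w_q\le Cm_x(1+\sqrt n\,x^{-\alpha/q})=2Cm_x$.

(iii) Fix $\eta\in(0,\beta)$, and take $x=n^{\beta-\eta}$ and $\lambda=n^{\beta-2\eta}$ in (S14). The right side is at most $C(n^{-\eta(\alpha/q'-1)+o(1)}+n^{-\eta})$, which tends to zero. Markov's inequality gives the matching upper bound. ∎
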